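# On Uniform Convergence of Support Vector Machines (SVM) to Continuous Decision Rules: Prescribed Kernels Fail in Dimension Two and Higher, Learned or Random Kernels Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norkin and Keyzer proved that suitably regularized sample average solutions of a convex Lipschitz stochastic optimization problem converge uniformly with probability one, provided the problem has a solution in the chosen Reproducing Kernel Hilbert Space (RKHS). We ask whether continuity of the optimal decision rule is enough when the kernel may change with the sample size. On a cube of dimension at least two the answer is negative for every sequence of kernels fixed in advance, continuous or not, and for every way of computing the coefficients of the kernel expansion: for some atomic input distribution and some continuous rule, convergence in probability fails at a point of the support. The answer becomes positive in every dimension if an explicit sequence of smooth kernels is shifted by one random vector, or by a vector selected, using the inputs alone, from a finite list that may grow arbitrarily slowly. With suitable regularization, the solutions then converge uniformly on the support with probability one, for every convex Lipschitz loss and every distribution whose optimal rule is unique and continuous.

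**Keywords:** stochastic optimization, decision rule, support vector machine (SVM), learning the kernel, uniform convergence, impossibility theorem, randomization.

## 1. Introduction

A decision rule is computed from past observations and applied in whatever situation arises next. A small expected loss does not exclude a poor decision in a rare situation. It is therefore desirable that approximate rules converge to the optimal one at every point of the support of the distribution, and preferably uniformly.

Norkin and Keyzer (2009; Theorem 2) obtained such a guarantee for the Support Vector Method. For a convex Lipschitz loss and a bounded kernel, their solutions converge uniformly with probability one if the regularization parameter satisfies $\lambda(m)\to0$ and $m\lambda^4(m)/\ln m\to\infty$, where $m$ is the sample size. The distribution of situations is arbitrary, but the minimum must be attained in the RKHS. In their Section 5.1 they observe that membership of the optimal rule in a given RKHS is hard to verify, and that practitioners respond by learning the kernel from data. This raises the question of whether data are needed for that purpose. One might instead let the kernel follow a schedule fixed in advance, as $\lambda(m)$ does.

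For convergence of the risk, and in $L_p$, one sufficiently rich kernel is enough, see Steinwart and Christmann (2008) and Köhler (2023). Uniform convergence to targets outside the RKHS is known under smoothness and embedding conditions that involve the input distribution (Fischer and Steinwart, 2020). Nearest neighbor estimates, in contrast, are uniformly consistent for continuous regression functions under general compactly supported input distributions (Devroye, 1978).

In the interpolation context, the closest earlier work is Vazquez and Bect (2010). For a class of fixed stationary kernels they show that convergence at a point for all continuous functions is equivalent to boundedness of the Lebesgue constants, that is, the $\ell_1$-norms of the interpolation weights. Bounds on these constants for quasi-uniform nodes are given by De Marchi and Schaback (2010), Hangelbroek *et al.* (2010) and Ehring *et al.* (2025). Results for a fixed kernel do not decide our question. A sequence of kernels can shrink its bandwidth, become flat or discontinuous, or grow at different speeds in different places, and it need not have a limit under any scaling.

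In the present paper we show that in dimension at least two no sequence of kernels fixed in advance gives convergence on the support for all continuous rules and all input distributions (Theorem 1). The kernels are only assumed to be positive semidefinite, and the coefficients may depend on the data in any way. We then show that very little freedom removes the obstruction in every dimension. For convex Lipschitz losses and a unique continuous optimal rule, uniform convergence on the support holds with probability one after a single random shift of explicit smooth kernels (Theorem 2). It also holds after selection of the shift from an arbitrarily slowly growing list (Theorem 3).

Section 2 collects facts on kernels. Section 3 states the optimization problem and the impossibility theorem. Section 4 gives the convergent schemes, and Section 5 applies the results to regression and classification. Section 6 lists conclusions and open questions. The theorems are proved in the Appendix.

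## 2. Reproducing Kernel Hilbert Spaces and Interpolation Weights

DEFINITION 1. A *kernel* on a set is a real symmetric function $k$ of two arguments all of whose Gram matrices $K(S)=(k(s,t))_{s,t\in S}$, with $S$ finite, are positive semidefinite. Its RKHS is denoted by $H_k$. A continuous kernel is called a *Mercer kernel*.

DEFINITION 2. If $K(S)$ is nonsingular, the *interpolation weights* at $x$ are
$$w^S(x)=K(S)^{-1}\big(k(s,x)\big)_{s\in S}.$$

The next three propositions are standard, see Aronszajn (1950) and Steinwart and Christmann (2008; Ch. 4). Let $V_S$ be the span of the functions $k(\cdot,s)$, $s\in S$.

PROPOSITION 1. The orthogonal projection of $k(\cdot,x)$ on $V_S$ is $\sum_s w^S_s(x)k(\cdot,s)$. The projection of $f\in H_k$ is $I_Sf=\sum_s f(s)w_s^S$. In particular,
$$g(x)=\sum_{s\in S}w_s^S(x)g(s)\qquad\text{for all } g\in V_S. \tag{1}$$

PROPOSITION 2 (conditional kernels). The residual $k^S(\cdot,x)=k(\cdot,x)-\sum_s w_s^S(x)k(\cdot,s)$ defines a kernel, and $k^S(x,x)$ is the squared distance from $k(\cdot,x)$ to $V_S$. We put $k^\emptyset=k$. If $T\cap S=\emptyset$ and $K(S\cup T)$ is nonsingular, then the Gram matrix of $k^S$ on $T$ is nonsingular, its weights are $w_t^{S\cup T}$, $t\in T$, and $(k^S)^T=k^{S\cup T}$. In particular,
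$$w_t^{S\cup\{t\}}(x)=k^S(x,t)/k^S(t,t).$$

PROPOSITION 3 (feature maps). If $k(x,y)=\langle\phi(x),\phi(y)\rangle$ in some Hilbert space, then $H_k$ consists of the functions $f=\langle F,\phi(\cdot)\rangle$, and $\|f\|_k$ is the least norm of an element $F$ representing $f$.

DEFINITION 3 (dyadic kernels). For $\tau\in[0,1)^n$ and $j\ge0$, the *cells of level* $j$ are the cubes $\tau+2^{-j}(l+[0,1)^n)$, $l\in\mathbb Z^n$. Let $\rho_m$ be a $C^\infty$ probability density supported in $[-8^{-m},8^{-m}]^n$. For $x,y\in\mathbb R^n$ put
$$\bar k_m^\tau(x,y)=\sum_{j=0}^m2^{-j-1}\mathbf 1\{x,y\text{ lie in the same cell of level }j\},$$
$$k_m^\tau(x,y)=\iint\bar k_m^\tau(x-s,y-t)\rho_m(s)\rho_m(t)\,ds\,dt. \tag{2}$$

Thus $k_m^\tau$ is a $C^\infty$ Mercer kernel bounded by one, and $k_m^\tau(x,y)=k_m^0(x-\tau,y-\tau)$. Kernels built on randomly shifted grids have been used for computational purposes by Grauman and Darrell (2007) and Rahimi and Recht (2007).

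PROPOSITION 4. Every function $F$ in the RKHS of $\bar k_m^\tau$ is constant on the cells of level $m$, and the following hold.

(i) The function $|F|$ belongs to the space, and $\|\,|F|\,\|\le\|F\|$.

(ii) $\sup|F|\le\|F\|$, and the oscillation of $F$ on a cell of level $j$ is at most $2^{-j/2}\|F\|$.

(iii) A finite sum $g=\sum_Qg_Q\mathbf 1_Q$ over cells of one level $j\le m$ belongs to the space, and $\|g\|^2\le2^{j+1}\sum_Qg_Q^2$.

*Proof.* By Proposition 3, $\|F\|^2$ is the minimum of $\sum_Q2^{j(Q)+1}(b_Q-b_{Q'})^2$ over numbers $b_Q$ attached to the cells of levels $0,\dots,m$ and equal to $F$ at level $m$. Here $j(Q)$ is the level of $Q$, $Q'$ is its parent, and $b_{Q'}=0$ at level zero. Replacing $b_Q$ by $|b_Q|$ gives (i), and using increments at level $j$ only gives (iii). Statement (ii) holds because the kernel functions have norm at most one, and those of two points in one cell of level $j$ are at squared distance at most $2^{-j}$. ∎

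## 3. Stochastic Optimization with Prescribed Kernels

Let $\omega=(x,z)$ be a random vector. The input $x\in X=[0,1]^n$, with distribution $\mu$, is revealed before the decision is made, and $z$ afterwards. The problem is
$$R(f)=E\,c(\omega,f(x))\to\min_f. \tag{3}$$

ASSUMPTION A (existence of a unique continuous solution). There is $f^*\in C(X)$ such that, for $\mu$-almost every $x$, the number $f^*(x)$ is the unique minimizer of $y\mapsto E[c(\omega,y)\mid x]$.

ASSUMPTION B (properties of the performance function). The function $c$ is measurable and nonnegative, $Ec(\omega,0)<\infty$, and every $c(\omega,\cdot)$ is convex and Lipschitz with constant $L$.

Given independent observations $\omega^i=(x^i,z^i)$ and a kernel $k$ on $X$, the *kernel minimizer* is the solution of
$$\frac1m\sum_{i=1}^mc(\omega^i,f(x^i))+\lambda\|f\|_k^2\to\min_{f\in H_k}. \tag{4}$$
By the Representer Theorem it is a linear combination of the functions $k(\cdot,x^i)$. Our first theorem uses no other property of (4).

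DEFINITION 4. A *method with prescribed kernels* consists of a nonrandom sequence of kernels $k_m$ on $X$ and estimates
$$f_m=\sum_{i=1}^m\alpha_{mi}\,k_m(\cdot,x^i), \tag{5}$$
where the $\alpha_{mi}$ are measurable functions of $\omega^1,\dots,\omega^m$.

This covers (4) with any loss, any data-driven $\lambda$ and any schedule of bandwidths. It also covers kernel interpolation, and kernel gradient methods started at zero.

A *response model* is a family of distributions $(Q_a)_{a\in\mathbb R}$. Given $\mu$ and $f^*$, it generates observations by drawing $x$ from $\mu$ and then $z$ from $Q_{f^*(x)}$. The simplest example is the noise-free model $z=f^*(x)$. With $c(\omega,y)=|z-y|$ it satisfies Assumptions A and B for all $\mu$ and all $f^*\in C(X)$.

**Theorem 1** (prescribed kernels are inconsistent). *Let $n\ge2$. For every response model and every method with prescribed kernels there are a purely atomic distribution $\mu$ on $X$, a rule $f^*\in C(X)$ and a point $x_0\in\operatorname{supp}\mu$ such that $f_m(x_0)$ does not converge to $f^*(x_0)$ in probability.*

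The distribution depends on the method, and its support may be a proper subset of $X$. The remarks at the end of the Appendix show that the theorem is false for $n=1$, and that it becomes false if $\operatorname{supp}\mu=X$ is required.

## 4. Strong Consistency with Random or Learned Kernels

Let $f_m^\tau$ be the solution of (4) with kernel (2), restricted to $X$, and $\lambda=\lambda(m)$. We assume
$$\lambda(m)\to0,\qquad m\lambda^2(m)/\ln m\to\infty. \tag{6}$$

**Theorem 2** (one random shift suffices). *Let $n\ge1$, and let Assumptions* A, B *and* (6) *hold. Then for Lebesgue-almost every $\tau\in[0,1)^n$,*
$$\sup_{x\in\operatorname{supp}\mu}|f_m^\tau(x)-f^*(x)|\to0\quad\text{with probability one.}$$

Thus $\tau$ can be drawn once, before any observation is made. For $n\ge2$ every shift is defeated by some problem, but each problem defeats only a null set of shifts.

The shift can also be selected without randomization. In this section and in Section A3 distances are taken in the maximum norm. We say that $\tau$ has *margin $\gamma$ at level $j$* for a set $Y$ if
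$$|\operatorname{dist}(v,Y)-2^{-j-1}|\ge\gamma$$
for the center $v$ of every cell of level $j$. This means that $Y$ either stays away from a cell or reaches well inside it. Put
$$\gamma_j=2^{-(n+2)j-5}/(n3^n).$$
Call $x$ a *border point* for $(\tau,m)$ if some coordinate $x_l$ is within $8^{-m}$ of $\tau_l+2^{-m}\mathbb Z$.

Let $q_m\le m$ be odd positive integers, and let $\Theta_m=\{0,1/q_m,\dots,(q_m-1)/q_m\}^n$. Define $\tau_m$ as the lexicographically first $\tau\in\Theta_m$ such that

(a) $\tau$ has margin $\gamma_j$ at level $j$ for $\{x^1,\dots,x^m\}$ whenever $\gamma_j\ge1/q_m$;

(b) $x^i$ is a border point for at most $3nm/q_m$ indices $i\le m$.

**Theorem 3** (a slowly growing list suffices). *Let $n\ge1$. The shift $\tau_m$ exists for every sample. If Assumptions* A, B *and* (6) *hold, and $q_m\lambda(m)\ge1$ for large $m$, then*
$$\sup_{x\in\operatorname{supp}\mu}|f_m^{\tau_m}(x)-f^*(x)|\to0\quad\text{with probability one.}$$

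Given any positive integers $r_m\to\infty$, let $q_m$ be the largest odd integer with $q_m^n\le r_m$ and $q_m^3\le m$, and put $\lambda(m)=1/q_m$. Then Theorem 3 applies, and the method chooses among at most $r_m$ kernels at sample size $m$.

## 5. Applications to Statistical Learning

### 5.1. *Kernel Learning for a Regression Function*

Let $z$ be real with $E|z|<\infty$, and let
$$c(\omega,y)=\max\{(1-\nu)(y-z),\,\nu(z-y)\},\qquad 0<\nu<1.$$
Assumption A says that the conditional $\nu$-quantile is unique and has a continuous version. Theorems 2 and 3 then give uniform convergence to it on the support. No density is required of $x$ or $z$.

If $|z|\le b$, take the Huber loss, which equals $(y-z)^2$ for $|y-z|\le2b$ and continues linearly beyond. Its unique conditional minimizer is the conditional mean, so the same conclusion holds for a continuous mean regression function.

For $n\ge2$, Theorem 1 shows that no method with prescribed kernels has either guarantee, even on noise-free data.

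### 5.2. *Consistency of Kernel Binary Classifiers*

Let $z\in\{-1,1\}$, and suppose that $\eta(x)=P\{z=1\mid x\}$ is continuous with values in $(0,1)$. For $c(\omega,y)=\ln(1+e^{-zy})$ the optimal rule is $f^*=\ln(\eta/(1-\eta))$. The schemes of Section 4 therefore estimate $\eta$ uniformly on the support. With probability one, for each $\varepsilon>0$, the sign of the estimate eventually agrees with the Bayes classifier at all support points with $|\eta-1/2|\ge\varepsilon$.

For $n\ge2$, Theorem 1 with the logistic response model shows that prescribed kernels cannot even ensure pointwise convergence of $1/(1+e^{-f_m})$ to $\eta$ on the support.

## 6. Conclusions

In dimension at least two, the uniform convergence theorem of Norkin and Keyzer cannot be extended to all continuous optimal rules by any choice of the regularization parameter combined with any schedule of kernels. For unique continuous optimal rules, uniform convergence on the support is recovered in every dimension by randomizing the kernel or by learning it from a slowly growing list. We have not determined whether a list of bounded length greater than one can suffice, or whether the distribution in Theorem 1 can be given a density.

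## Appendix: Proofs

To prove Theorem 1 we pass to the limit in the interpolation weights, since the kernels themselves may have no useful limit. The main difficulty is to recover a kernel from the limiting weights. This is not possible in general: increasingly flat kernels, for example, lead to polynomial interpolation (Driscoll and Fornberg, 2002). Section A1 shows that consistency excludes such degeneration on some disc. Section A2 shows that the recovered kernel cannot exist. It uses the classical fact that the Radon transform in the plane gains half a derivative (Natterer, 1986). Section A3 combines a truncation argument from the theory of Dirichlet spaces (Beurling and Deny, 1959) with a volume estimate of the type used by Kneser (1951).

### A1. The Limit Kernel

Suppose that Theorem 1 is false. Then for some response model and some method (5),
$$f_m(x)\to f(x)\ \text{ in probability} \tag{7}$$
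for every purely atomic $\mu$, every rule $f\in C(X)$ and every $x\in\operatorname{supp}\mu$.

Let $S$ be finite and $\mu$ uniform on $S$. The vector $f_m|_S$ lies in the range of the Gram matrix $K_m(S)$. By (7), the distance from each coordinate vector to this range tends to zero. Hence $K_m(S)$ is nonsingular for large $m$, and the weights $w^S_{m,s}(x)$ of $k_m$ are defined.

Fix a nonprincipal ultrafilter on the positive integers, and let $\operatorname{Lim}$ denote the limit along it, with values in $[-\infty,\infty]$. From now on put
$$w_s^S(x)=\operatorname{Lim}w^S_{m,s}(x),\qquad\Lambda_S(x)=\sum_{s\in S}|w_s^S(x)|.$$

**Lemma 1** (consistency of the limiting weights). *Let $S_1\subseteq S_2\subseteq\cdots$ be finite sets, and let $x$ lie in the closure of their union. Then $\limsup_j\Lambda_{S_j}(x)<\infty$ and*
$$\sum_{s\in S_j}w_s^{S_j}(x)f(s)\to f(x)\qquad\text{for all }f\in C(X). \tag{8}$$

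*Proof.* Call a finite set $S$ *bad* for $(f,\varepsilon)$ if, under the rule $f$ and every input distribution with support $S$,
$$P\{|f_m(x)-f(x)|>\varepsilon\}>1/2\quad\text{for infinitely many }m.$$

We claim that $S_j$ is bad for a given pair for only finitely many $j$. Otherwise pass to a subsequence along which all are bad. Start from a distribution $\mu_1$ with support $S_1$. Given $\mu_j$ with support $S_j$, choose $m_j>m_{j-1}$ at which the displayed inequality holds. Obtain $\mu_{j+1}$ by mixing $\mu_j$ with the uniform distribution on $S_{j+1}$, the latter having weight $2^{-j-2}/m_j$. The limit $\mu$ is purely atomic and charges every point of $\bigcup_j S_j$. Its total variation distance from $\mu_j$ is at most $1/(4m_j)$. Under $\mu$ the displayed probability is therefore at least $1/4$ at every $m_j$, contrary to (7). This proves the claim.

Under an input distribution with support $S$, identity (1) gives $f_m(x)=\sum_sw^S_{m,s}(x)f_m(s)$, and $f_m|_S\to f|_S$ in probability. If $\Lambda_S(x)=\infty$, put
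$$e=\operatorname{Lim}\,w_m^S(x)/\|w_m^S(x)\|_1\ne0.$$
Then $S$ is bad for $(f,1)$ whenever $\sum_se_sf(s)\ne0$. By Baire's theorem, countably many closed hyperplanes do not cover $C(X)$. The claim therefore shows that $\Lambda_{S_j}(x)<\infty$ for large $j$.

If $\Lambda_S(x)<\infty$ and $|\sum_sw_s^S(x)f(s)-f(x)|>\varepsilon$, then $S$ is bad for $(f,\varepsilon)$. This proves (8). The Banach–Steinhaus theorem gives the bound on $\Lambda_{S_j}(x)$. ∎

Below, a *disc* is a closed round disc in a fixed two-dimensional face of $X$.

**Lemma 2** (localization). *There are a finite set $S_0$, a disc $D$ disjoint from it, and $M\ge1$ such that, for every finite $S\supseteq S_0$, we have $\Lambda_S\le M$ on $D$ and each $w_s^S$ is continuous on $D\setminus S$.*

*Proof.* Let $S$ be finite, $h=w_s^S$ and $x\notin S$. Suppose that $y_l\to x$, $y_l\ne x$, and that the values $h(y_l)$ are finite and tend to a finite limit $a$. By Tietze's theorem there is $f\in C(X)$ that equals $h$ on $S\cup\{y_1,y_2,\dots\}$ and has $f(x)=a$. Put $S_j=S\cup\{y_1,\dots,y_j\}$. For large $j$ the weights at $x$ are finite, so (1) applied to $w^S_{m,s}$ gives
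$$h(x)=\sum_{t\in S_j}w_t^{S_j}(x)h(t).$$
By (8), $h(x)=a$. Hence $\Lambda_S$ is lower semicontinuous on $X\setminus S$, and $h$ is continuous on any subset of $X\setminus S$ on which it is bounded.

It remains to find $S_0$, $D$ and $M$ giving the bound, since $D$ can then be shrunk to avoid $S_0$. Suppose there are none. Given a finite set $S_j$ and a disc $D_j$, choose a finite set $S_{j+1}$ containing $S_j$ and the center of $D_j$, such that $\Lambda_{S_{j+1}}>j+1$ at an interior point of $D_j$. This point is not in $S_{j+1}$, where $\Lambda_{S_{j+1}}=1$. By lower semicontinuity the inequality holds on a disc $D_{j+1}\subset D_j$ of at most half the radius. The common point of these discs is the limit of their centers, which contradicts Lemma 1. ∎

We replace $k_m$ by the restriction of $k_m^{S_0}$ to $D$ and keep the notation. By Proposition 2, the limiting weights now have the following properties for finite subsets of $D$. For (W3), extend $f$ continuously so that it vanishes on $S_0$.

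(W1) $\Lambda_S(x)\le M$ for all $S$ and all $x\in D$.

(W2) Each $w_s^S$ is continuous on $D\setminus S$.

(W3) Relation (8) holds for increasing $S_j$, every $x$ in the closure of their union, and every $f\in C(D)$.

We shall use one special case of (W3) several times. If $x\notin S$ and distinct points $y_l\notin S$ tend to $x$, then
$$\sum_{l\le j}w_{y_l}^{S\cup\{y_1,\dots,y_j\}}(x)\to1. \tag{9}$$

For nonnegative sequences write $a\preceq b$ if $\operatorname{Lim}a_m/b_m<\infty$, write $a\prec b$ if this limit is zero, and write $a\asymp b$ if $a\preceq b\preceq a$. Any two eventually positive sequences are comparable. Let $\sigma^S(x)$ denote the sequence $k_m^S(x,x)$, which is eventually positive when $x\notin S$. Recall that a disc remains connected after removal of a countable set.

**Lemma 3** (a common scale). *For each finite, possibly empty, $S\subset D$ there are a positive sequence $\ell(S)$ and a set $N_S\supseteq S$ such that*

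(i) *$\sigma^S(x)\asymp\ell(S)$ for all $x\in D\setminus N_S$;*

(ii) *$N_S$ has no accumulation point outside $S$, and so is closed and countable.*

*Proof.* For $t,x\notin S$ put
$$h_t(x)=w_t^{S\cup\{t\}}(x)=\operatorname{Lim}\,k_m^S(x,t)/k_m^S(t,t).$$
By the Cauchy–Schwarz inequality,
$$h_t(x)\ne0\quad\text{implies}\quad\sigma^S(t)\preceq\sigma^S(x). \tag{10}$$

We first show that each $x\notin S$ has a radius $r(x)>0$ such that
$$h_t(x)\ne0\quad\text{for all }t\in D\setminus S\text{ with }|t-x|<r(x). \tag{11}$$
Suppose not. We choose distinct $y_j\to x$ with $h_{y_j}(x)=0$ such that every matrix $B_j=(h_{y_i}(y_l))_{i,l\le j}$ is nonsingular. This is possible by induction, starting from $B_1=(1)$. Indeed, as the candidate $y_{j+1}$ approaches $x$, the last column of $B_{j+1}$ tends to $(0,\dots,0,1)$ by (W2), while the last row stays bounded by (W1). Thus $\det B_{j+1}\to\det B_j\ne0$.

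Now (1) gives
$$\sum_{l\le j}h_{y_i}(y_l)\,w_{y_l}^{S\cup\{y_1,\dots,y_j\}}(x)=h_{y_i}(x)=0,\qquad i\le j.$$
So all these weights vanish, contrary to (9). This proves (11).

Call $x\notin S$ *paired* if $h_t(x)h_x(t)\ne0$ for some $t\notin S\cup\{x\}$. By (11), unpaired points with $r(x)>1/i$ are at mutual distances at least $1/i$. Hence there are only countably many unpaired points, and the set $G$ of paired points is dense and connected.

Let $x$ be paired with $t$. For $y$ near $x$ we have $h_t(y)\ne0$ by (W2), and $h_y(x)\ne0$ by (11). Then (10) gives
$$\sigma^S(x)\preceq\sigma^S(t)\preceq\sigma^S(y)\preceq\sigma^S(x).$$
The $\asymp$-class of $\sigma^S$ is thus locally constant on $G$, and hence constant. Let $\ell(S)$ represent it. By (10), (11) and the density of $G$, we have $\ell(S)\preceq\sigma^S(x)$ for every $x\notin S$. So (i) holds with
$$N_S=S\cup\{t\notin S:\ \ell(S)\prec\sigma^S(t)\}.$$

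If $t\in N_S\setminus S$, then $h_t$ vanishes on $G$ by (10), and on all of $D\setminus(S\cup\{t\})$ by (W2). By (11), such points cannot accumulate at any $x\notin S$. ∎

Clearly $\ell(S')\preceq\ell(S)$ when $S\subseteq S'$. We omit braces around sets of one or two points.

**Lemma 4** (the scale does not always drop). *There is $s\in D$ such that $\ell(s,t)\asymp\ell(s)$ for all $t\notin N_s$.*

*Proof.* Suppose not. For $s\notin N_\emptyset$ choose $t\notin N_s$ with $\ell(s,t)\prec\ell(s)$, and put $E_s=N_\emptyset\cup N_s\cup N_{s,t}$. We shall prove that
$$s\in N_y\qquad\text{for every }y\notin E_s. \tag{12}$$
This suffices. Take distinct $s_i\notin N_\emptyset$ converging to a point $p$, and take $y\ne p$ outside the countable set $\bigcup_iE_{s_i}$. Then $N_y$ accumulates at $p$, contrary to Lemma 3.

In $H_{k_m}$ we have the orthogonal decomposition
$$k_m(\cdot,x)=a_m(x)e_m+b_m(x)e_m'+k_m^{s,t}(\cdot,x), \tag{13}$$
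where $e_m=k_m(\cdot,s)$, $e_m'=k_m^s(\cdot,t)$, $a_m=w^s_{m,s}$ and $b_m=w^{s,t}_{m,t}$. Here
$$\|e_m'\|^2\asymp\ell(s)\preceq\ell(\emptyset)\asymp\|e_m\|^2.$$
For $x\notin E_s$ the last term in (13) has squared norm $\prec\ell(s)$. The limits $a,b$ of $a_m,b_m$ are continuous on $D\setminus E_s$. Also $b\ne0$ there, since $\sigma^s(x)\asymp\ell(s)$. Put $\varphi=(a,b)$.

Let $x,y,y'\notin E_s$, with $\varphi(y)$ and $\varphi(y')$ linearly independent. Match the first two terms of (13) by a combination of $k_m(\cdot,y)$ and $k_m(\cdot,y')$. The coefficients have finite limits, so the squared error is $\prec\ell(s)$. The error of the orthogonal projection is no larger. Taking its components along $e_m$ and $e_m'$, we obtain
$$\varphi(x)=w_y^{y,y'}(x)\varphi(y)+w_{y'}^{y,y'}(x)\varphi(y').$$

If $a/b$ were not constant on the connected set $D\setminus E_s$, it would fail to be locally constant at some $y$. We could then let $y'\to y$ in this identity. By (W1), every $\varphi(x)$ would be a multiple of $\varphi(y)$, a contradiction. So $a/b$ is constant.

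It follows that $\sigma^y(x)\prec\ell(s)$ for all $x,y\notin E_s$. To see this, subtract a multiple of $k_m(\cdot,y)$ from (13).

- If $a/b\ne0$, use the multiplier $a_m(x)/a_m(y)$. The coefficient of $e_m$ vanishes, and that of $e_m'$ has limit zero.
- If $a/b=0$, then $\sigma^\emptyset(x)\asymp\ell(\emptyset)$ and (13) force $\ell(s)\asymp\ell(\emptyset)$. Use the multiplier $b_m(x)/b_m(y)$. The coefficient of $e_m'$ vanishes, and that of $e_m$ has limit zero.

Taking $x$ outside $N_y$ as well gives $\ell(y)\prec\ell(s)$. On the other hand,
$$k_m^y(s,s)\,k_m(y,y)=k_m^s(y,y)\,k_m(s,s),$$
because both sides equal the same Gram determinant. Hence $\sigma^y(s)\asymp\sigma^s(y)\asymp\ell(s)$. So $\sigma^y(s)\not\asymp\ell(y)$, which proves (12). ∎

**Lemma 5** (recovery of a kernel). *On some disc there is a kernel $\kappa$ whose Gram matrices are all nonsingular and whose interpolation weights satisfy* (W1)–(W3).

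*Proof.* Take $s$ from Lemma 4 and a disc $D'\subset D\setminus N_s$. On $D'$ put
$$\kappa(x,y)=\operatorname{Lim}\,k_m^s(x,y)/\ell_m(s),\qquad\kappa_x=\kappa(\cdot,x).$$
By Lemma 3 this is a finite kernel with positive diagonal. The function $\kappa_y=\kappa(y,y)w_y^{s,y}$ is continuous off $y$. Whenever the Gram matrix of $\kappa$ on $T$ is nonsingular, its weights are $w_t^{T\cup\{s\}}$, $t\in T$, by Proposition 2 and continuity of matrix inversion. It therefore suffices to prove that the vectors $\kappa_x\in H_\kappa$ are linearly independent. Properties (W1)–(W3) are then inherited, the last by extending $f$ with $f(s)=0$.

First, the vectors $\kappa_x$, $x\in U$, span an infinite-dimensional space for each nonempty relatively open $U\subset D'$. Otherwise choose $U$ for which this dimension is finite and least. Choose a basis among these vectors and remove the corresponding points from $U$. By minimality the span is unchanged, and $x\mapsto\kappa_x$ is now continuous on $U$.

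Fix $y\in U$. By minimality again, every neighborhood of $y$ in $U$ supplies a basis. By (W1), each $\kappa_x$, $x\in U$, has coefficients of $\ell_1$-norm at most $M$ in that basis. Shrinking the neighborhood shows that $\kappa_x$ is a multiple of $\kappa_y$. Thus $\sigma^{s,y}(x)\prec\ell(s)$ for all $x\in U$. Taking $x\notin N_{s,y}$ contradicts Lemma 4.

Now suppose there is a linear dependence. Then some $\kappa_x$ lies in the span of independent vectors $\kappa_t$, $t\in T$, with $x\notin T$. By what was just proved, we can choose $y_l\to x$ such that the vectors indexed by $T\cup\{y_1,\dots,y_j\}$ are independent for every $j$. The weights of all the $y_l$ at $x$ are then zero, contrary to (9). ∎

### A2. Proof of Inconsistency of Prescribed Kernels

Let $\kappa$ be the kernel of Lemma 5, and denote its disc again by $D$. In this section norms, weights and projections refer to $\kappa$.

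**Lemma 6** (removal of discontinuities). *The kernel $\kappa$ is bounded, and the weak limit*
$$\Phi(x)=\lim_{y\to x,\ y\ne x}\kappa_y$$
*exists for every $x\in D$. For $g\in H_\kappa$ the function $g^\circ(x)=\langle g,\Phi(x)\rangle$ is continuous. The functions $g^\circ$, with $g$ a finite combination of kernel functions, are dense in $C(D)$.*

*Proof.* If $\kappa$ is unbounded, there are $y_l\to x$ with $\|\kappa_{y_l}\|\ge8M\|\kappa_{y_{l-1}}\|$ for all $l\ge1$, where $y_0=x$. Property (W1) for one node gives $|\kappa(y_i,y_l)|\le M\|\kappa_{y_i}\|^2$. So for $i<l$ the normalized vectors have inner product at most $8^{-(l-i)}$ in absolute value. Their Gram matrices therefore have least eigenvalue at least $5/7$. The weights $w_l$ at $x$ for the nodes $y_1,\dots,y_j$ satisfy
$$\tfrac57\sum_lw_l^2\|\kappa_{y_l}\|^2\le\Big\|\sum_lw_l\kappa_{y_l}\Big\|^2\le\|\kappa_x\|^2.$$
Hence $|w_l|\le2\cdot8^{-l}$, contrary to (9). So $\kappa$ is bounded.

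Let $a$ and $a'$ be weak limits of $\kappa_{y_l}$ and $\kappa_{y_l'}$, where both sequences tend to $x$ and avoid $x$. Both limits equal $\kappa(x,t)$ at every $t\ne x$. Thus $d=a-a'$ vanishes off $x$, and
$$\|d\|^2=\lim d(y_l)-\lim d(y_l')=0.$$
By weak compactness of bounded sets, $\Phi(x)$ exists. Since $g^\circ(x)$ is the limit of $g$ along punctured neighborhoods of $x$, and this limit exists at every point, $g^\circ$ is continuous. If $g\in V_S$, then $g^\circ=g$ off $S$.

Let a finite signed measure $\nu$ annihilate all the functions in the last assertion. Choose increasing finite sets $S_j$ whose union is dense and contains no atom of $\nu$. For $f\in C(D)$, the interpolants $g_j=\sum_sf(s)w_s^{S_j}$ satisfy $\int g_j\,d\nu=\int g_j^\circ\,d\nu=0$. By (W1) and (W3) they converge boundedly to $f$ at every point. Thus $\int f\,d\nu=0$, so $\nu=0$. Density follows from the Hahn–Banach theorem. ∎

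*Proof of Theorem 1* (prescribed kernels are inconsistent). Identify $D$ with the disc of radius 2 about the origin of $\mathbb R^2$. By Lemma 6 there are a finite set $S$ and $g_0,g_1,g_2\in V_S$ such that
$$\tfrac12\le g_0^\circ\le\tfrac32,\qquad|\psi(x)-x|\le1\ \text{ on }D,\qquad\text{where }\psi=(g_1^\circ,g_2^\circ)/g_0^\circ.$$
For $|p|\le1$, Brouwer's theorem applied to $x\mapsto x-\psi(x)+p$ shows that $p\in\psi(D)$. A continuous surjection of compact metric spaces has a Borel right inverse. So we may choose a Borel map $p\mapsto x(p)$ with $\psi(x(p))=p$. Put
$$\Psi(p)=\Phi(x(p))/g_0^\circ(x(p))\ \text{ for }|p|\le1,\qquad\Psi(p)=0\ \text{ otherwise}.$$
The map $\Phi$ is weakly continuous, so its range lies in a separable subspace. Hence $\Psi$ is strongly measurable, bounded and square integrable.

Let $\chi(r)=\operatorname{sign}r$ for $|r|\le1$ and $\chi(r)=0$ otherwise. For a unit vector $\theta$, a real number $a$ and $0<\delta\le1/4$ define
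$$u=\theta_1g_1+\theta_2g_2-ag_0,\qquad v_{\theta,a}=\frac1\delta\int\chi\Big(\frac{\theta\cdot p-a}{\delta}\Big)\Psi(p)\,dp.$$

We first bound $\|v_{\theta,a}\|$ from below when $|a|\le1/2$. On the unit disc, $\langle u,\Psi(p)\rangle=\theta\cdot p-a$. Chords at distance at most $3/4$ from its center have length at least one, so
$$\langle u,v_{\theta,a}\rangle\ge\frac1\delta\int_{-\delta}^{\delta}|r|\,dr=\delta. \tag{14}$$

Write $u=\sum_{s\in S}\beta_s\kappa_s$. Then $\sum_s|\beta_s|\le b$ for a constant $b$ independent of $\theta$, $a$ and $\delta$. Let $W=\{x\in D:|u(x)|<2\delta\}$, and let $\Pi$ be the orthogonal projection on the closed span of $\kappa_x$, $x\in W$. For finite $T\subset W$, (W1) gives
$$\|I_Tu\|^2=\langle I_Tu,u\rangle=\sum_{s\in S}\beta_s(I_Tu)(s)\le2Mb\delta.$$
Therefore $\|\Pi u\|^2\le2Mb\delta$.

If $|p|\le1$ and $|\theta\cdot p-a|\le\delta$, then $|u^\circ(x(p))|\le3\delta/2$. So a punctured neighborhood of $x(p)$ lies in $W$. Closed subspaces are weakly closed, and hence $\Psi(p)$ lies in the range of $\Pi$. The same is then true of $v_{\theta,a}$. Now (14) yields $\delta\le\|\Pi u\|\,\|v_{\theta,a}\|$, that is,
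$$\|v_{\theta,a}\|^2\ge\frac{\delta}{2Mb}\qquad\text{for all }\theta\text{ and all }|a|\le\tfrac12. \tag{15}$$

On the other hand, the Fourier transform of $a\mapsto v_{\theta,a}$ at $r$ is $\hat\chi(-\delta r)\hat\Psi(r\theta)$. Plancherel's theorem for Hilbert space valued functions, followed by a change from polar coordinates, gives
$$\int_{|\theta|=1}\int_{\mathbb R}\|v_{\theta,a}\|^2\,da\,d\theta=\frac\delta\pi\int_{\mathbb R^2}\frac{|\hat\chi(\delta|\xi|)|^2}{\delta|\xi|}\,\|\hat\Psi(\xi)\|^2\,d\xi.$$
The function $|\hat\chi(r)|^2/r=4(1-\cos r)^2/r^3$ is bounded on $(0,\infty)$ and tends to zero as $r\to0$, and $\|\hat\Psi\|^2$ is integrable. By dominated convergence the right side is $o(\delta)$ as $\delta\to0$. By (15) the left side is at least $\pi\delta/(Mb)$. This contradiction refutes (7). ∎

### A3. Proof of Consistency with Random or Learned Kernels

For a set $Y$ put $Y^r=\{x\in\mathbb R^n:\operatorname{dist}(x,Y)<r\}$.

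**Lemma 7** (most shifts have a margin). *For every nonempty $Y\subset X$ and $j\ge0$, the shifts that do not have margin $2\gamma_j$ at level $j$ for $Y$ form a set of measure at most $2^{-j-2}$.*

*Proof.* For $t\ge1$ we have $\operatorname{vol}Y^{tr}\le t^n\operatorname{vol}Y^r$. To see this, stretch the cubes forming $Y^r$ about their centers, one coordinate at a time. On a line in the direction being stretched, each component of the union has length at least $2r$ and grows by $2(t-1)r$. So each step multiplies the volume by at most $t$.

With $r=2^{-j-1}$ it follows that
$$\operatorname{vol}\big(Y^{r+2\gamma_j}\setminus Y^{r-2\gamma_j}\big)\le\Big(1-\Big(\frac{r-2\gamma_j}{r+2\gamma_j}\Big)^n\Big)3^n\le\frac{4n3^n\gamma_j}{r}.$$
For a uniform shift, the expected number of centers of level $j$ in this set is $2^{jn}$ times its volume. This is at most $2^{-j-2}$. ∎

**Lemma 8** (sufficient conditions on the shifts). *Let Assumptions* A, B *and* (6) *hold, and put $Y=\operatorname{supp}\mu$. Let $\tau_m$ be any Borel functions of $x^1,\dots,x^m$ such that, with probability one,*

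(i) *the fraction $\beta_m$ of inputs that are border points is at most $3n\lambda(m)$ for large $m$;*

(ii) *for each sufficiently large $j$, the shift $\tau_m$ has margin $\gamma_j/2$ at level $j$ for $Y$ for all large $m$.*

*Then $f_m^{\tau_m}\to f^*$ uniformly on $Y$ with probability one.*

*Proof.* Norms refer to the RKHS of $\bar k=\bar k_m^{\tau_m}$, and $\lambda=\lambda(m)$. By Proposition 3, $f_m^{\tau_m}=\rho_m*F$ on $X$, where $F$ minimizes
$$\frac1m\sum_{i=1}^mc\big(\omega^i,(\rho_m*F)(x^i)\big)+\lambda\|F\|^2. \tag{16}$$
Convolution with $\rho_m$ does not change the value of a function in this space, except at border points.

Extend $f^*$ to a bounded uniformly continuous function on $\mathbb R^n$, and fix $\varepsilon>0$. By Proposition 4(iii), for large $m$ there is a step function $g$, of a level independent of $m$, with
$$f^*+\varepsilon\le g\le f^*+2\varepsilon\ \text{ on }[-1,2]^n,\qquad\|g\|\le B_0.$$
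Here $B_0$ does not depend on $m$ or on the shift. Put $d=F-g$ and $u=\max(d,0)$. Since $|d|=2u-d$, Proposition 4(i) gives $\langle d,u\rangle\ge\|u\|^2$. Hence
$$\|F-u\|^2-\|F\|^2\le2B_0\|u\|-\|u\|^2. \tag{17}$$

Define
$$\zeta(\omega)=\frac{c(\omega,f^*(x)+\varepsilon)-c(\omega,f^*(x))}{\varepsilon},\qquad\bar\zeta(x)=E[\zeta\mid x].$$
Then $|\zeta|\le L$, and $\bar\zeta>0$ almost everywhere by Assumption A.

We compare (16) at $F$ and at $F-u=\min(F,g)$. If $x^i$ is not a border point, convexity shows that the $i$-th loss at $F$ minus that at $F-u$ is at least $\zeta(\omega^i)u(x^i)$. At a border point this difference is at least $-L\|u\|$, and hence at least $\zeta(\omega^i)u(x^i)-2L\|u\|$. Optimality of $F$ and (17) now give
$$\frac1m\sum_{i=1}^m\bar\zeta(x^i)u(x^i)+\lambda\|u\|^2\le\big(2\lambda B_0+2L\beta_m+\|\Delta_m\|\big)\|u\|, \tag{18}$$
where
$$\Delta_m=\frac1m\sum_{i=1}^m\big(\zeta(\omega^i)-\bar\zeta(x^i)\big)\bar k(\cdot,x^i).$$

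Conditionally on the inputs, the kernel is fixed and the summands of $\Delta_m$ are independent and centered. The conditional mean of $\|\Delta_m\|$ is at most $L/\sqrt m$, and changing one response changes $\|\Delta_m\|$ by at most $2L/m$. The bounded differences inequality (McDiarmid, 1989) gives
$$P\big\{\|\Delta_m\|>L(1+2\sqrt{\ln m})/\sqrt m\big\}\le m^{-2}.$$
By (6) and the Borel–Cantelli lemma, $\|\Delta_m\|\le\lambda$ for large $m$ with probability one. With $B=2B_0+6nL+1$, inequality (18) and condition (i) imply
$$\|u\|\le B,\qquad\frac1m\sum_{i=1}^m\bar\zeta(x^i)u(x^i)\le\lambda B^2. \tag{19}$$

Choose $j$ as in (ii) with $2^{-j/2}B\le\varepsilon$, and put $\gamma=\gamma_j/2$. For large $m$, each cell $Q$ of level $j$ that meets $Y^\gamma$ contains an open cube of half-side $\gamma$ centered in $Y$. It therefore contains a cube of half-side $\gamma/2$ centered at a point of a fixed finite $\gamma/2$-net in $Y$. The $\mu$-integral of $\bar\zeta$ over each of these finitely many cubes is positive. By the strong law of large numbers there is $c_0>0$ such that, for large $m$ and all such cells,
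$$\frac1m\sum_{i:\,x^i\in Q}\bar\zeta(x^i)\ge c_0.$$

By (19) and Proposition 4(ii), eventually $u\le\lambda B^2/c_0+\varepsilon\le2\varepsilon$ on these cells. Thus $F\le f^*+4\varepsilon$ on $Y^\gamma$, and $\rho_m*F\le f^*+5\varepsilon$ on $Y$ for large $m$. The same argument applied to $c(\omega,-y)$ and $-f^*$ gives the lower bound. It remains to let $\varepsilon$ tend to zero along a sequence. ∎

*Proof of Theorem 2* (one random shift suffices). By Lemma 7 and the Borel–Cantelli lemma, almost every $\tau$ has margin $2\gamma_j$ for $\operatorname{supp}\mu$ at all large levels $j$. For a uniform $\tau$ independent of the data, the probability that one of $x^1,\dots,x^m$ is a border point is at most $2nm4^{-m}$, which is summable. By Fubini's theorem, for almost every $\tau$ we have $\beta_m=0$ for large $m$ with probability one. Lemma 8 applies with $\tau_m=\tau$. ∎

*Proof of Theorem 3* (a slowly growing list suffices). Rounding a uniform shift down to $\Theta_m$ gives a uniform element of $\Theta_m$ and moves the centers of the cells by less than $1/q_m$. By Lemma 7, condition (a) therefore holds for a fraction of $\Theta_m$ that is at least $1-\sum_{j\ge0}2^{-j-2}=1/2$.

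Since $q_m$ is odd, the sets $a/q_m+2^{-m}\mathbb Z$, $a=0,\dots,q_m-1$, are at mutual distances at least $2^{-m}/q_m>2\cdot8^{-m}$. So each point is a border point for at most a fraction $n/q_m$ of $\Theta_m$. By Markov's inequality, (b) fails for at most one third of $\Theta_m$. Hence $\tau_m$ exists.

Condition (b) and $q_m\lambda(m)\ge1$ give condition (i) of Lemma 8. With probability one, $\{x^1,\dots,x^m\}$ converges to $\operatorname{supp}\mu$ in the Hausdorff distance. Since $q_m\to\infty$, condition (a) gives condition (ii). ∎

We end with two remarks on the scope of Theorem 1.

For $n=1$ take the fixed kernel $(1+\min(x,y))/2$. Its squared norm is $2F(0)^2+2\int_0^1F'^2$, so $\|\,|F|\,\|\le\|F\|$ and $|F(x)-F(y)|\le|x-y|^{1/2}\|F\|$. The proof of Lemma 8 applies without convolution, with a piecewise linear $g$, and with short intervals centered in $Y$ in place of cells. So Theorem 1 is false for $n=1$.

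If $\operatorname{supp}\mu=X$, the shift $\tau=(1/3,\dots,1/3)$ has margin $2^{-j}/3$ at every level $j$. The proof of Lemma 8 then applies, without convolution and without the term in $\beta_m$, to the prescribed discontinuous kernels $\bar k_m^\tau$. So full support cannot be required in Theorem 1.
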